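# On the Delay of Conclusive Update

Claude

*Autonomous unpublished manuscript*

A learner that may answer only once has to wait until the data exclude every language but one. A finite sample with this property is a *definite finite tell-tale set* (DFTT; Lange & Zeugmann, 1992; Mukouchi, 1992), and the *fastest learner* answers as soon as any DFTT has appeared. Gierasimczuk and de Jongh constructed a finitely identifiable class whose fastest learner is not recursive (Gierasimczuk, 2010, Theorem 6.4.12; Gierasimczuk & de Jongh, 2013). In epistemic terms, an update can remove all uncertainty before a computing agent is able to tell that it has done so.

Their theorem says that each recursive learner loses at least one step on at least one text. We study a much stronger failure. A class *forces the delay* $f$ if, on **every text for all but finitely many languages**, each learner under consideration needs at least $n+f(n)$ distinct examples when the fastest learner needs $n$. We ask:

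1. which delays can be forced on recursive learners;
2. which delays persist under every oracle that does not compute the halting set $K$;
3. how the answers depend on the combinatorial dimension of the class.

For recursive $f$ the answers are as follows. We also show that no delay beyond all recursive bounds can be forced.

| Restriction on the class | Recursive learners | Learners with any oracle not computing $K$ |
|---|---|---|
| finite Littlestone dimension | no delay | no delay |
| VC dimension $1$ | every $f$ | no delay |
| VC dimension $\le d$, where $2\le d<\infty$ | every $f$ | exactly the $f$ with $\liminf \frac{\log f(n)}{\log n}=0$ |
| none | every $f$ | every $f$ |

In our constructions each of these learners falls behind not only the fastest learner but also some *recursive* learner, by the same delay. Negative data do not help. We also strengthen the second assertion of the Gierasimczuk–de Jongh theorem, that minimal-size DFTTs need not be computable. Every language may have a one-element DFTT while all computable choices of DFTTs eventually exceed a prescribed recursive size.

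The closest later work known to us is that of de Jongh & Vargas Sandoval (2019) and Vargas Sandoval (2020) on finite identification with complete data. To our knowledge, the extension of the original separation to complete data is due to the latter. For identification in the limit, economy of data is treated by Osherson, Stob & Weinstein (1986), abstract complexity measures by Daley & Smith (1986), and speed-up of mind changes by Jain & Kinber (2012). Mehrotra et al. (2026) characterize, in combinatorial terms, when a bounded number of distinct examples suffices in the limit. Computability questions about teaching and about PAC sample sizes are studied by Beros, Gao & Zilles (2016) and Delle Rose et al. (2023). We know of no earlier result forcing a delay in finite identification on every text.

Several of our tools are classical. The descending scale of bounds comes from the speed-up theorem of Blum (1967), the diagonalization from the simple set of Post (1944), and the coding of $K$ from the deficiency sets of Dekker (1954). We use nets to obtain small hitting sets, as do Brönnimann & Goodrich (1995), and we use the known tree structure of classes of VC dimension one (see Ben-David, 2015).

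We proceed as follows. Section 1 gives the definitions and states the main theorem. Section 2 develops a way of making chosen samples ambiguous. Section 3 uses it to build three classes that force delays. Section 4 proves the matching impossibility results.

## 1 Basic Definitions and Main Theorem

A *class* is a uniformly recursive sequence $\mathcal C=(S_i)_{i\in\mathbb N}$ of pairwise distinct subsets of $\mathbb N$. A *text* for $S_i$ is an infinite sequence $\varepsilon$ with range $S_i$. We write $\varepsilon[n]$ for the set of its first $n$ *distinct* elements. Finite sets are coded by explicit lists, and "almost all" means all but finitely many.

**Definition 1.1.** A finite set is *ambiguous* if it is contained in $S_i\cap S_j$ for some $i\ne j$. A *DFTT of $S_i$* is a finite subset of $S_i$ that is not ambiguous. A *selector* is a function $i\mapsto E_i$ such that each $E_i$ is a DFTT of $S_i$.

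**Definition 1.2.** A *learner for $\mathcal C$* maps initial segments of texts for languages of $\mathcal C$ to $\mathbb N\cup\{?\}$. On every text for $S_i$ it outputs a number exactly once, and that number is $i$. The class is *finitely identifiable* if it has a recursive learner.

**Theorem 1.3** (Mukouchi, 1992; Lange & Zeugmann, 1992). *A class is finitely identifiable iff it has a recursive selector.*

When a learner answers, its data form a DFTT. Otherwise they would extend to texts for two different languages, and the answer would be wrong on one of them.

Conversely, a selector $E$ gives an $E$-recursive *preset learner*. This learner finds the least $i$ such that $S_i$ contains the data, and answers $i$ if the data contain $E_i$ and it has not answered before. On a text for $S_i$ it answers exactly when all of $E_i$ has appeared.

Let $t_L(\varepsilon)$ be the number of distinct examples that $L$ has seen when it answers on $\varepsilon$. Write $t_*(\varepsilon)$ for this number for the fastest learner. Then $1\le t_*(\varepsilon)\le t_L(\varepsilon)$. We count distinct examples because a text can stall every learner by repetition. A delay of $k$ distinct examples is also a delay of at least $k$ positions in the text.

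**Definition 1.4.** A *delay* is a nondecreasing function $f:\mathbb N\to\mathbb N\setminus\{0\}$. A learner $L$ is *$f$-slower* than $L'$ if, for almost all $i$ and every text $\varepsilon$ for $S_i$,
$$t_L(\varepsilon)\ge t_{L'}(\varepsilon)+f(t_{L'}(\varepsilon)).$$
It is *$f$-late* if it is $f$-slower than the fastest learner. A class *forces $f$* on a collection of learners if the class is finitely identifiable and all its learners in that collection are $f$-late.

Since $n+f(n)$ is increasing, a learner that is $f$-slower than any other learner is $f$-late.

Call a learner *$K$-avoiding* if it is $A$-recursive for some oracle $A$ with $K\not\le_T A$. Call it *low* if $A$ can be chosen with $A'\le_T K$. Low learners are $K$-avoiding. Ambiguity is recursively enumerable (r.e.), so the fastest learner is always $K$-recursive. Thus no delay can be forced against an oracle that computes $K$.

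A finite set is *shattered* if each of its subsets is its intersection with some $S_i$. The *VC dimension* is the supremum of the sizes of shattered sets.

For the *Littlestone dimension* (Littlestone, 1988), consider complete binary trees with numbers at their internal nodes. Require that for every branch some $S_i$ contains the numbers at which the branch turns right and omits those at which it turns left. The dimension is the supremum of the depths of such trees. It is finite, for example, when the languages have bounded size.

**Theorem 1.5 (Main Theorem).** *Let $f$ be a recursive delay and let $d\in\{1,2,\dots,\infty\}$.*

1. *Some class of VC dimension $1$ forces $f$ on all recursive learners.*
2. *Some class of VC dimension at most $d$ forces $f$ on all $K$-avoiding learners iff either $d=\infty$, or*
$$2\le d<\infty\quad\text{and}\quad\liminf_{n\to\infty}\frac{\log f(n)}{\log n}=0.$$
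3. *If a class forces any delay $g$, recursive or not, on all recursive learners, then it has infinite Littlestone dimension and $g$ is bounded by a recursive function.*

*The classes in 1 and 2 can be chosen to consist of finite languages whose lists are computable from their indices, and so that each learner in question is $f$-slower than some recursive learner.*

Already for $f=1$, part 1 gives a finitely identifiable class with no recursive fastest learner.

**Remark 1.6.** Requiring learners to be total on all finite sequences does not change the theorem. The learners built in Lemma 2.4 are total. A preset learner becomes total if it looks for an $E_i$ in its data only for indices $i$ up to the length of the data sequence. In the texts for $S_i$ used in Section 4, one then repeats the first element $i$ more times.

## 2 Ambiguity and Speed-Up

To make a sample of one language ambiguous, we must put it into a second language. That language has to be hard to learn as well, since only finitely many exceptions are allowed. We therefore arrange all languages in a tree and treat them alike.

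### 2.1 Tree Classes

For $j\ge1$ write $j=2^{p(j)}(2q(j)+1)$, and call $j$ a *child* of $p(j)$. This makes $\mathbb N$ a tree with root $0$. Every index has infinitely many children, and $p(j)\le\log_2 j<j$. Each index counts as its own descendant.

**Definition 2.1.** A *tree sequence* is a sequence of finite sets $S_j=X_j\cup B_j$, with $X_j$ and $B_j$ computable from $j$, such that:

1. $B_0,B_1,\dots$ are consecutive nonempty intervals partitioning $\mathbb N$;
2. $X_0=\emptyset$, and $X_j\subseteq S_{p(j)}$ for $j\ge1$.

It is a *tree class* if also $B_{p(j)}\not\subseteq X_j$ for all $j\ge1$.

**Lemma 2.2.** *In a tree sequence the following hold.*

1. *If $S_j$ meets $B_l$, then $j$ is a descendant of $l$.*
2. *If $j\ne i$, then $S_i\cap S_j$ is contained in $X_i$ or in $X_k$ for some child $k\le j$ of $i$.*
3. *A subset of $S_i$ is ambiguous iff it is contained in $X_i$ or in $X_k$ for some child $k$ of $i$.*

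*In a tree class the languages are pairwise distinct and $i\mapsto B_i$ is a recursive selector.*

*Proof.* If $x\in B_l\cap S_j$ and $j\ne l$, then $x\in X_j\subseteq S_{p(j)}$. Repeating this step must lead to $l$, since $X_0=\emptyset$. This proves 1. It also shows that $x\in X_k$ for every $k\ne l$ on the path from $j$ to $l$.

For 2, if $j$ is not a descendant of $i$, then $S_j$ misses $B_i$, so $S_i\cap S_j\subseteq X_i$. Otherwise let $k\le j$ be the child of $i$ on the path to $j$. Any $x\in S_i\cap S_j$ lies in some $B_l$ such that $i$ is a descendant of $l$. Hence $x\in X_k$ by the previous paragraph.

Part 3 follows from 2, because $X_i$ and all $X_k$ are ambiguous. In a tree class none of these sets contains $B_i$, so $B_i\not\subseteq S_j$ for all $j\ne i$. □

### 2.2 Ladders

We next give each language a sequence of stopping rules, each quicker than the last. Every fixed rule will be safe for almost all languages. No learner under consideration will get beyond a fixed position in the sequence.

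**Definition 2.3.** A *ladder* for a tree class consists of families
$$\mathcal A(i,0)\supseteq\mathcal A(i,1)\supseteq\dots\supseteq\mathcal A(i,i)$$
of subsets of $S_i$, computable from $i$, closed under subsets, and with $B_i\notin\mathcal A(i,0)$. The ladder *defeats* an oracle $A$ if:

- **(L1)** for every $c$ and almost all $i$, every ambiguous subset of $S_i$ belongs to $\mathcal A(i,c)$;
- **(L2)** for every $A$-r.e. set $W$ of pairs $(i,Y)$ with $Y$ a DFTT of $S_i$, there is a $c$ such that $Y\notin\mathcal A(i,c)$ whenever $(i,Y)\in W$ and $i\ge c$.

**Lemma 2.4.** *Suppose a ladder defeats $A$, and let $L$ be an $A$-recursive learner for the class. There are a number $c$ and a recursive learner $L'$ such that, for almost all $i$ and every text $\varepsilon$ for $S_i$,*
$$\varepsilon[t_{L'}(\varepsilon)-1]\in\mathcal A(i,c+1)\qquad\text{and}\qquad\varepsilon[t_L(\varepsilon)]\notin\mathcal A(i,c).$$

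*Proof.* Consider the pairs $(i,Y)$ such that $Y\subseteq S_i$ and $L$ answers on some finite sequence with content $Y$. They form an $A$-r.e. set, and each such $Y$ is a DFTT of $S_i$. Take $c$ from (L2). This gives the second assertion.

By (L1), fix $i_0>c$ such that for $i\ge i_0$ all ambiguous subsets of $S_i$ belong to $\mathcal A(i,c+1)$. On data with nonempty content $Y$, let $L'$ find the largest $l$ with $Y\cap B_l\ne\emptyset$. If it has not yet answered, it answers $l$ provided that $Y\subseteq S_l$ and
$$B_l\subseteq Y\quad\text{or}\quad\bigl(l\ge i_0\text{ and }Y\notin\mathcal A(l,c+1)\bigr).\tag{1}$$
In either case $Y$ is a DFTT of $S_l$, so the answer is correct.

Conversely, suppose that $Y\subseteq S_i$ satisfies (1) with $l=i$. Then $Y$ is a DFTT, so $Y\not\subseteq X_i$, and $i$ is the largest index whose interval meets $Y$. Thus on a text for $S_i$ the learner $L'$ answers exactly when (1) first holds with $l=i$. This happens at the latest when $B_i$ has appeared. For $i\ge i_0$, the failure of (1) just before that moment gives the first assertion. □

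### 2.3 Coding the Halting Set

Fix a recursive enumeration $k_0,k_1,\dots$ of $K$ without repetitions. Fix also an effective bijection between $\mathbb N$ and the triples $(s,Y,z)$ with $s,z\in\mathbb N$ and $Y$ finite.

Suppose we have a recursive rule which, once $X_j$ is known, determines $B_j$ and families $\mathcal A(j,c)$ as in Definition 2.3. The *coding construction* for this rule sets $X_0=\emptyset$. For $j\ge1$ it lets $i=p(j)$, decodes $q(j)$ as $(s,Y,z)$, and sets
$$X_j=\begin{cases}Y&\text{if }s\ge i,\ k_s\le i,\text{ and }Y\text{ is a maximal member of }\mathcal A(i,k_s),\\ X_i&\text{otherwise.}\end{cases}$$
Maximality refers to inclusion. Neither choice contains $B_i$, so the result is a tree class with a ladder. The unused coordinate $z$ makes every choice occur infinitely often.

**Lemma 2.5.** *Suppose that in the coding construction, for every $c$, we have $X_i\in\mathcal A(i,c)$ for almost all $i$. Then the ladder defeats every $A$ with $K\not\le_T A$.*

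*Proof.* Fix $c$. For almost all $i$ we have $X_i\in\mathcal A(i,c)$ and $k_s\ge c$ for all $s\ge i$. For such $i$, every child $j$ has $X_j\in\mathcal A(i,c)$. Lemma 2.2 gives (L1).

Suppose (L2) fails for an $A$-r.e. set $W$. Given $c$, we can use $A$ to find $(i,Y)\in W$ with $i\ge c$ and $Y\in\mathcal A(i,c)$. If $c=k_s$ for some $s\ge i$, then every maximal member of $\mathcal A(i,c)$ equals $X_j$ for some child $j$ of $i$. This makes $Y$ ambiguous, although it is a DFTT. Therefore
$$c\in K\iff c\in\{k_s\mid s<i\},$$
and $K\le_T A$. □

## 3 Late Learning and Fastest Learning

### 3.1 Arbitrary Recursive Delays

Fix a recursive delay $f$, and define
$$h(0)=1,\qquad h(k+1)=3h(k)+f(h(k)+1).$$
Our first two classes both use
$$|B_i|=h(i+2),\qquad\mathcal A(i,c)=\{Y\subseteq S_i\mid |Y|\le h(i-c)\}.\tag{2}$$
For this ladder, the conclusion of Lemma 2.4 gives $t_{L'}(\varepsilon)\le h(i-c-1)+1$ and
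$$t_L(\varepsilon)>h(i-c)\ge h(i-c-1)+1+f\bigl(h(i-c-1)+1\bigr).\tag{3}$$
Hence $L$ is $f$-slower than $L'$.

**Theorem 3.1.** *For every recursive delay $f$ there is a tree class for which every $K$-avoiding learner is $f$-slower than some recursive learner.*

*Proof.* Apply the coding construction to (2). For $j\ge1$, either $X_j\in\mathcal A(p(j),0)$ or $X_j=X_{p(j)}$. By induction, $|X_j|\le h(p(j))$. For fixed $c$ and almost all $j$ we have $p(j)\le\log_2j\le j-c$, so $X_j\in\mathcal A(j,c)$. Now apply Lemmas 2.5 and 2.4 and inequality (3). □

If only recursive learners have to be defeated, far fewer samples need to be made ambiguous. We can even keep the shared parts of each language nested.

**Theorem 3.2.** *For every recursive delay $f$ there is a tree class of VC dimension $1$ such that:*

1. *every recursive learner is $f$-slower than some recursive learner;*
2. *every language has a one-element DFTT, but every recursive selector $E$ has $|E_i|>f(i)$ for almost all $i$.*

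*Proof.* Use (2). Let $W_0,W_1,\dots$ be a standard list of the r.e. sets of pairs $(i,Y)$, and let $W_{e,j}$ be the finite part of $W_e$ enumerated in $j$ steps. Set $X_0=\emptyset$. At stage $j\ge1$ let $i=p(j)$ and
$$Z_j=\{x\in S_i\mid x\in S_k\text{ for some }k<j,\ k\ne i\}.$$
Call $e\le i$ *eligible* if it has not yet acted and there is $(i,Y)\in W_{e,j}$ with $Y\in\mathcal A(i,e)$. If some $e$ is eligible, take the least one and its first such $Y$, and set $X_j=Z_j\cup Y$. We say that $e$ *acts on $i$ with $Y$*. Otherwise set $X_j=Z_j$. This defines a tree sequence.

*Sizes.* Let $U_i$ be the union of $X_i$ and all sets with which some $e$ acts on $i$. By Lemma 2.2(2), for a child $j$ of $i$, each element of $Z_j$ lies in $X_i$ or in $X_k$ for an earlier child $k$. By induction, $X_j\subseteq U_i$ for every child $j$. So every ambiguous subset of $S_i$ is contained in $U_i$.

Each $e$ acts at most once, and contributes at most $h(i-e)$ elements to $U_i$. Also $\sum_{k\le n}h(k)\le2h(n)$. We claim that $|U_i|\le h(i+1)$. We have $X_0=\emptyset$, and for $i\ge1$ induction gives $|X_i|\le|U_{p(i)}|\le h(p(i)+1)\le h(i)$. Hence
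$$|U_i|\le h(i)+2h(i)\le h(i+1)<|B_i|.$$
The sequence is therefore a tree class, and any element of $B_i\setminus U_i$ forms a one-element DFTT.

*Condition (L1).* Fix $c$. For almost all $i$, no $e\le c$ acts on $i$, and $p(i)+1\le i-c-1$. For these $i$,
$$|U_i|\le h(i-c-1)+2h(i-c-1)\le h(i-c).$$

*Condition (L2) for the empty oracle.* Suppose $W_e$ contains only pairs $(i,Y)$ with $Y$ a DFTT of $S_i$. Then $e$ never acts, since acting makes $Y$ ambiguous. Suppose $(i,Y)\in W_e$ with $i\ge e$ and $Y\in\mathcal A(i,e)$. Then $e$ is eligible at every sufficiently large child of $i$. At each of these infinitely many stages a smaller index acts, which is impossible. So (L2) holds with $c=e$.

Part 1 now follows from Lemma 2.4 and (3). For part 2, apply (L2) to the graph of $E$. For some $c$ and almost all $i$,
$$|E_i|>h(i-c)\ge f(3^{i-c-1})\ge f(i).$$

*Dimension.* Put $N_j(x)=\{k<j\mid x\in S_k\}$. We show by induction on $j$ that any two of these sets are nested or disjoint. This is clear for $j=1$.

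At stage $j$, with $i=p(j)$, the index $j$ is added to all sets that properly contain $\{i\}$, and possibly to some that equal $\{i\}$. For $x\in B_j$ the empty set becomes $\{j\}$. Nothing else changes. The sets containing $i$ formed a chain, and they still do. An unchanged set not containing $i$ was either disjoint from or contained in any given member of this chain, and it remains so. Finally, $\{j\}$ is disjoint from or contained in every set. This completes the induction.

Consequently, no pair $\{x,y\}$ has all of $\{x,y\}$, $\{x\}$ and $\{y\}$ as intersections with languages. So no pair is shattered. The dimension is exactly $1$ because the languages are distinct. □

### 3.2 Polynomial Delays in Dimension Two

The coding construction also works in VC dimension two. The stopping rules now ask for an example from each block of a partition.

**Theorem 3.3.** *Let $M\subseteq\mathbb N$ be infinite and recursive. There is a tree class of VC dimension at most $2$, with $|S_i|\in M$ and $|S_i|\to\infty$, that has the following property. For every $K$-avoiding learner $L$ there are $\delta>0$ and a recursive learner $L'$ such that*
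$$t_L(\varepsilon)\ge t_{L'}(\varepsilon)+|S_i|^\delta$$
*for almost all $i$ and every text $\varepsilon$ for $S_i$.*

*Proof.* We specify a rule for the coding construction. Given $X_j$, take the least positive $m\in M$ with $m-|X_j|\ge3^{j+1}\sqrt m$, and let $|B_j|=m-|X_j|$. Thus $|S_j|=m\ge9^{j+1}$. For $0\le c\le j$ put
$$b_{j,c}=\bigl\lceil m^{2^{-c-2}}\bigr\rceil+1\le3\,m^{2^{-c-2}}.$$
The product of these numbers is at most $3^{j+1}\sqrt m\le|B_j|$. We can therefore effectively choose nested partitions of $B_j$ into nonempty *blocks*, as follows. The only $(j+1)$-block is $B_j$, and for $c\le j$ each $(c+1)$-block is divided into $b_{j,c}$ many $c$-blocks. Let
$$\mathcal A(j,c)=\{Y\subseteq S_j\mid Y\text{ is disjoint from some }c\text{-block of }B_j\}.$$
These families satisfy Definition 2.3, and all of them contain $X_j$. By Lemma 2.5 the ladder defeats every oracle that does not compute $K$.

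*Delay.* Given $L$, take $c$ and $L'$ from Lemma 2.4. For almost all $i$ and every text $\varepsilon$ for $S_i$, the set $\varepsilon[t_{L'}(\varepsilon)-1]$ misses a $(c+1)$-block $Q$ of $B_i$. The set $\varepsilon[t_L(\varepsilon)]$ meets each of the $b_{i,c}$ disjoint $c$-blocks in $Q$. Hence
$$t_L(\varepsilon)\ge t_{L'}(\varepsilon)-1+b_{i,c}\ge t_{L'}(\varepsilon)+|S_i|^\delta,\qquad\text{where }\delta=2^{-c-2}.$$

*Dimension.* The maximal members of $\mathcal A(i,c)$ are the sets $S_i\setminus Q$ with $Q$ a $c$-block of $B_i$. Also $X_i=S_i\setminus B_i$. So each $S_k$ with $k\ge1$ arises from $S_{p(k)}$ by deleting one block of $B_{p(k)}$ and adding $B_k$. It follows that
$$S_j\cap B_i=S_l\cap B_i\quad\text{whenever }i<l\text{ and }j\text{ is a descendant of }l.\tag{4}$$
Let $x\in B_i$ and $y\in B_l$ with $i<l$. By Lemma 2.2(1) and (4), all languages containing $y$ agree on $x$. Thus a shattered set lies inside a single $B_i$.

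Each set $B_i\setminus S_j$ is empty or a block. Indeed, it is empty if $j=i$, and it is $B_i$ if $j$ is not a descendant of $i$. Otherwise, by (4), it is the block deleted at the child of $i$ on the path to $j$. Blocks are nested or disjoint, so they cannot cut both $\{x,y\}$ and $\{y,z\}$ out of a three-element set $\{x,y,z\}$. No such set is shattered. □

With $M=\mathbb N$ we get one class on which every $K$-avoiding learner suffers a polynomial delay, with an exponent depending on the learner. Other choices of $M$ give the following.

**Corollary 3.4.** *Let $f$ be a recursive delay with $\liminf\log f(n)/\log n=0$. There is a tree class of VC dimension at most $2$ for which every $K$-avoiding learner is $f$-slower than some recursive learner.*

*Proof.* By search, compute $n_1<n_2<\cdots$ with $f(n_k)^k\le n_k$. Apply Theorem 3.3 to $M=\{n_k\mid k\ge1\}$. For every $\delta>0$ and almost all $i$ we have $f(t_{L'}(\varepsilon))\le f(|S_i|)\le|S_i|^\delta$ on all texts for $S_i$. □

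### 3.3 Complete Data

An *informant* for $S_i$ lists all natural numbers, each labelled according to whether it belongs to $S_i$. For a learner working on informants, let $t_L$ count the distinct positive examples seen when it answers.

**Proposition 3.5.** *The assertions about learners in Theorems 3.1–3.3 and Corollary 3.4 hold with informants in place of texts. The faster learner $L'$ can ignore all negative data.*

*Proof.* In each construction, every ambiguous $Y\subseteq S_i$ is contained in $X_k$ for infinitely many children $k$ of $i$. In the coding construction this holds because the choice $X_k=X_i$ occurs and every choice recurs infinitely often. In Theorem 3.2 it holds because $Y\subseteq Z_k$ for all sufficiently large children $k$.

Let $N$ be any finite set disjoint from $S_i$, and choose such a child with $B_k\cap N=\emptyset$. Then $S_k$ contains $Y$ and misses $N$. So a correct learner on informants can answer only when its positive data form a DFTT.

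For an $A$-recursive learner, the pairs $(i,Y)$ such that it answers on data for $S_i$ with positive part $Y$ form an $A$-r.e. set. These are the only facts about $L$ used in Lemma 2.4. The proofs therefore apply unchanged to the positive part of the informant. □

## 4 Eliminative Power and the Limits of Delay

We now show that the constructions are optimal. In this section $\mathcal C$ is any finitely identifiable class, and its languages may be infinite. Fix a recursive selector $i\mapsto D_i$.

### 4.1 Late Learners and Redundant Tell-Tales

If all learners are late, then their DFTTs must eliminate each rival language several times.

**Lemma 4.1.** *Let $f$ be a delay. Suppose every $A$-recursive learner for $\mathcal C$ is $f$-late, and let $E$ be an $A$-recursive selector.*

1. *For almost all $i$, every $j\ne i$ and every finite $Y\subseteq S_i\cap S_j$, we have $|E_i\setminus S_j|>f(|Y|)$. In particular, $|E_i\setminus S_j|\ge2$.*
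2. *For each $k\ge1$ there are infinitely many $i$ such that $\{E_i\cap S_j\mid j\ne i\}$ contains a strictly increasing chain of $k$ sets.*

*Proof.* For 1, let $L$ be the preset learner for $E$. Take $i$ outside the finite set of exceptions to its lateness, and put $Y'=Y\cup(E_i\cap S_j)$. Choose a text $\varepsilon$ for $S_i$ that lists $Y'$ first and $E_i\setminus S_j$ next. Then $t_L(\varepsilon)=|Y'|+|E_i\setminus S_j|$. Since $Y'$ is ambiguous, $t_*(\varepsilon)\ge|Y'|+1$. Lateness gives
$$|E_i\setminus S_j|\ge1+f(|Y'|+1)>f(|Y|).$$

Suppose 2 fails. Chains of length one always exist, so there is a largest length $k$ that occurs for infinitely many $i$. The indices with a chain of length $k$ form an infinite $A$-r.e. set. Remove the finitely many that have a longer chain, and take an infinite $A$-recursive subset $I$ of the rest.

For $i\in I$, search for a chain of length $k$, say with largest member $E_i\cap S_j$. Choose $x\in E_i\setminus S_j$ and put
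$$E'_i=(E_i\cap S_j)\cup\{x\}.$$
This is a DFTT of $S_i$, since another language containing it would extend the chain. For $i\notin I$ put $E'_i=E_i$. Then $E'$ is an $A$-recursive selector. For every $i\in I$ there is a $j\ne i$ with $|E'_i\setminus S_j|=1$, which contradicts part 1 for $E'$. □

**Theorem 4.2.** *If $\mathcal C$ forces a delay $f$ on all recursive learners, then $\mathcal C$ has infinite Littlestone dimension and $f$ is bounded by a recursive function.*

*Proof.* Apply Lemma 4.1 to $D$. For any $k$, take a chain
$$D_i\cap S_{j_1}\subsetneq\dots\subsetneq D_i\cap S_{j_{2^k}},$$
and choose $x_a\in(D_i\cap S_{j_{a+1}})\setminus S_{j_a}$ for $1\le a<2^k$. Then $x_a\in S_{j_b}$ iff $a<b$. Binary search for $b$ gives a tree of depth $k$ as in the definition of Littlestone dimension.

Next fix $i_0$ such that Lemma 4.1(1) holds for all $i\ge i_0$. Given $n$, search for $i\ge i_0$ and $j\ne i$ with $|D_i\cap S_j|\ge n$. The search ends by Lemma 4.1(2). Then $f(n)\le f(|D_i\cap S_j|)<|D_i|$, and we have computed a bound on $f(n)$. □

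### 4.2 Low Learners

The remaining arguments first show that good DFTTs exist, and then use a weak oracle to choose them. The tool is the Low Basis Theorem (Jockusch & Soare, 1972): every infinite, recursive, recursively bounded tree has an infinite path of low degree.

**Lemma 4.3.** *Let $R(i,Y,j)$ be a recursive relation. Suppose that for each $i$ some $Y\subseteq D_i$ satisfies $R(i,Y,j)$ for all $j\ne i$. Then a function of low degree chooses such a set for every $i$.*

*Proof.* Consider the sequences $(Y_0,\dots,Y_{n-1})$ with $Y_i\subseteq D_i$ and with $R(i,Y_i,j)$ for all distinct $i,j<n$. They form an infinite, recursive, recursively bounded tree. Take a low path. □

**Theorem 4.4.** *If $\mathcal C$ has VC dimension $1$, there is a low learner $L$ such that every language of $\mathcal C$ has a text $\varepsilon$ with $t_L(\varepsilon)=t_*(\varepsilon)$.*

*Proof.* Following Gierasimczuk and de Jongh, let $El(x)=\{j\mid x\notin S_j\}$ be the eliminative power of $x$. For $x,y\in D_i$, the sets $El(x)$ and $El(y)$ are nested or disjoint. Otherwise $\{x,y\}$ would be shattered, since $S_i$ contains both elements.

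These finitely many sets have union $\mathbb N\setminus\{i\}$, so the maximal ones partition it. Choosing one element $x$ for each maximal set gives $E_i\subseteq D_i$ with
$$|E_i\setminus S_j|=1\quad\text{for all }j\ne i.$$
By Lemma 4.3 there is a low selector $E$ with this property. Let $L$ be its preset learner.

Given $i$, take any $j\ne i$, and a text for $S_i$ that lists $E_i\cap S_j$ first and the remaining element of $E_i$ next. Both $L$ and the fastest learner answer at that element. □

For higher dimensions we use the net theorem of Haussler and Welzl.

**Theorem 4.5** (Haussler & Welzl, 1987; see Matoušek, 2002, Section 10.2). *For each $d$ there is a constant $C_d$ with the following property. Let $\mu$ be a probability measure on a finite set $V$, let $\mathcal H$ be a family of subsets of $V$ of VC dimension at most $d$, and let $r\ge2$. Then some subset of $V$ of size at most $C_d\,r\log r$ meets every $H\in\mathcal H$ with $\mu(H)\ge1/r$.*

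A polynomial delay would make DFTTs so redundant that their size bound could be cut by a fixed power of $|D_i|$. The smaller DFTTs would be redundant in turn, so the step could be repeated until their size was constant.

**Theorem 4.6.** *Let $\mathcal C$ have finite VC dimension, and let $f$ be a delay with $\liminf\log f(n)/\log n>0$. Then some low learner for $\mathcal C$ is not $f$-late.*

*Proof.* Suppose every low learner is $f$-late, and let $d$ be the VC dimension. Since $f\ge1$, there are an integer $k\ge2$ and a real $\gamma>0$ with $f(n)\ge\gamma n^{2/k}$ for all $n$.

Put $m_i=|D_i|\ge1$, and let $\tau_i$ be the least size of a DFTT of $S_i$ contained in $D_i$. We prove by downward induction on $a=k,k-1,\dots,0$ that
$$\tau_i=O\bigl(m_i^{a/k}\bigr),\tag{5}$$
with constants independent of $i$. The case $a=k$ is trivial.

Assume (5) for some $a\ge1$. For a suitable integer $C$, the recursive function $g(i)=C\lceil m_i^{a/k}\rceil$ bounds $\tau_i$. Apply Lemma 4.3 to the relation "$|Y|\le g(i)$ and $Y\not\subseteq S_j$". This gives a low selector $E$ with $E_i\subseteq D_i$ and $|E_i|\le g(i)$.

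Every $E$-recursive learner is low, so Lemma 4.1(1) holds for $E$ and almost all $i$. Fix such an $i$. Let $\mu$ be the average of the uniform probability measures on $D_i$ and on $E_i$. For $j\ne i$ there are two cases.

1. If $|D_i\cap S_j|<m_i/2$, the measure on $D_i$ gives $\mu(D_i\setminus S_j)\ge1/4$.
2. If $|D_i\cap S_j|\ge m_i/2$, use Lemma 4.1(1) with $Y=D_i\cap S_j$. The measure on $E_i$ gives
$$\mu(D_i\setminus S_j)\ge\frac{|E_i\setminus S_j|}{2|E_i|}\ge\frac{\gamma(m_i/2)^{2/k}}{2g(i)}.$$

Thus every $D_i\setminus S_j$ with $j\ne i$ has measure at least $1/r_i$, where
$$r_i=\max\Bigl\{4,\ \frac{2g(i)}{\gamma(m_i/2)^{2/k}}\Bigr\}=O\bigl(1+m_i^{(a-2)/k}\bigr).$$
The family of these sets has VC dimension at most $d$, since restriction and complementation do not increase the dimension. By Theorem 4.5, some subset of $D_i$ of size $O(r_i\log r_i)$ meets all of them. Such a subset is a DFTT of $S_i$.

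If $a=1$, this gives $\tau_i=O(1)$. If $a\ge2$, it gives
$$\tau_i=O\bigl(m_i^{(a-2)/k}\log(2m_i)\bigr)=O\bigl(m_i^{(a-1)/k}\bigr).$$
Enlarging the constant covers the finitely many exceptional $i$. This completes the induction.

By (5) for $a=0$ and Lemma 4.3, there is a low selector whose values have bounded size. Chains of subsets of these values have bounded length, which contradicts Lemma 4.1(2). □

The main theorem now follows.

*Proof of Theorem 1.5.* Part 1 is Theorem 3.2. In part 2, existence follows from Theorem 3.1 for $d=\infty$ and from Corollary 3.4 for $2\le d<\infty$. The remaining cases are excluded by Theorems 4.4 and 4.6, since low learners are $K$-avoiding. Part 3 is Theorem 4.2. All the classes constructed are tree classes, and each construction supplies the faster recursive learners. □

## 5 Conclusions and Perspectives

A recursive learner may reach certainty long after the data have settled the matter. The delay can be any prescribed recursive function, and it can occur on every presentation of almost every language. A helpful teacher cannot remove it by choosing the order of examples. On the classes of Theorem 3.2, one example objectively suffices for each language, yet every recursive learner needs more and more examples as the index grows.

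For recursive learners, VC dimension one already allows all these delays. Against oracles that do not compute $K$, the dimension matters. No delay can be forced in dimension one. In every finite dimension from two on, each learner can be made polynomially late, but no single positive exponent works for all learners. Without a bound on the dimension, every recursive delay can be forced.

The impossibility results of Section 4 concern delay on *every* text. They provide learners that are prompt on some texts, and make no claim about the others. Two questions remain open. The first is which nonrecursive delays can be forced on $K$-avoiding learners in finite VC dimension. The second is how the table changes for random oracles, particularly in dimension one, where our proof relies on the Low Basis Theorem.
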